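# ℓ₁ Regularized PDE Identification across Shocks: Recovery Theory and the Cosine Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for identifying a partial differential equation (PDE) by regression on estimated derivatives assume a smooth solution. What does the regression find once a shock has formed? We show that the answer depends on the shape of the smoothing kernel, however small the bandwidth. Take the quadratic dictionary in $u,u_x,u_{xx}$ and any entropy solution of Burgers' equation, of bounded variation, whose shock states are not collinear. Among nonnegative even kernels satisfying mild regularity conditions, ℓ₁-regularized pseudo least squares converges to the true equation if and only if the kernel is a half period of the cosine. The Epanechnikov kernel, the Gaussian and all higher-order kernels fail on every such solution. Odd powers of the cosine give consistency for scalar polynomial balance laws and dictionaries of any degree and even order, with no incoherence condition. Finally, on the standard sine wave observed past its breaking time, local polynomial identification converges to a linear damping law, while the cosine kernel recovers Burgers' equation.

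## 1 Introduction

A common way to learn an evolution equation from data is to smooth the data, differentiate, and regress the time derivative on a dictionary of monomials in the space derivatives [3, 4, 5, 6]. He, Huo, Kang, Mei and Suh [1] gave a recovery theory for this strong-form approach, using local polynomial smoothing and ℓ₁-regularized pseudo least squares (ℓ₁-PsL). They developed it further in [2]. One example in [1] is the inviscid Burgers equation with initial value $\sin 2\pi x$, observed until time $0.1$. That solution breaks at time $1/(2\pi)\approx0.159$. We ask what is identified when the observation continues past such a time.

On the side of methodology, the answer concerns the kernel. For smooth data its shape affects only the size of an error that tends to zero, and [1] chooses the Epanechnikov kernel for its efficiency. After a shock, the shape determines the limit. A shock smoothed at bandwidth $h$ has slope of order $1/h$ on a layer of width $h$, so it dominates the sum of squares. The regression then fits an equation to the profile of the kernel.

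Earlier work on discontinuous data avoids pointwise derivatives. Messenger and Bortz identified Burgers' equation from a shock using the weak form [7], and proved consistency of that method [8]. Their theorem covers solutions with finitely many Sobolev-regular pieces and features of the form $\partial^k\phi(u)$, which excludes terms such as $u_x^2$. They point to the need for classical solutions as a limitation of [2]. For the forward problem, Chaumet and Giesselmann [9] showed that the $L^2$ residual of a smoothed shock diverges as its width shrinks, and Otmani et al. [10] studied how that residual depends on the profile.

On the side of theory, we obtain three results.

- For the ten-term dictionary used in the experiments of [1], we characterize the nonnegative kernels that are consistent across shocks. Up to dilation there is exactly one (Theorem 3.1).
- We prove consistency for full strong-form dictionaries and for solutions that are only of bounded variation (Theorem 3.2). Shocks may form, collide and be infinite in number. To our knowledge this is the first consistency theorem for strong-form identification with discontinuous solutions.
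- We find the limit of the estimators of [1, 2] on the sine wave after it breaks (Theorem 4.1).

The mechanism has a classical ancestor. Von Neumann and Richtmyer [11] found that a viscosity quadratic in the gradient produces a half-sine shock profile whose width does not depend on the strength of the shock. The same term $u_xu_{xx}$ arises from Taylor expansion of a filter, as the gradient model of turbulence [12] and in Margolin's finite scale theory [13]. Sparse regression on filtered flows has been observed to select the gradient model [14]. We use the half-sine profile in the opposite direction: a kernel that imposes this profile on every jump makes the smoothed data satisfy an equation that is already in the dictionary.

Two difficulties separate our setting from that of [1, 2]. The PDE estimation error does not tend to zero uniformly, so their arguments do not apply. The columns of the feature matrix also diverge at different rates. We handle both by a blow-up argument based on Vol'pert's chain rule [15].

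Section 2 describes the model and the estimators. Section 3 states the assumptions and main results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Proposed Method for PDE Identification

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=\mathbb T\times(0,T)$. Let $u$ be a bounded weak solution of

$$u_t+f(u)_x=g(u)\ \text{ in }\Omega,\qquad \sup_{0\le t\le T}\mathrm{TV}\,u(\cdot,t)<\infty, \tag{1}$$

where $f$ and $g$ are polynomials of degree at most $d$, with $d\ge2$. Burgers' equation is the case $f=u^2/2$, $g=0$. We use the representative of $u$ that is right-continuous in $x$ and Lipschitz from $[0,T]$ into $L^1(\mathbb T)$. The data are

$$U_i^n=u(X_i,t_n)+\zeta_i^n,\qquad X_i=i/M,\quad t_n=nT/N,$$

for $0\le i<M$ and $0\le n<N$, with independent $\mathcal N(0,\sigma^2)$ errors $\zeta_i^n$.

Fix an order $P\ge2$. The dictionary consists of the monomials $\prod_{p=0}^P(\partial_x^pu)^{\alpha_p}$ with $|\alpha|\le d$. The *weight* $w(\alpha)=\sum_p p\alpha_p$ counts derivatives. We write $\mathcal Z$ for the indices of weight zero and $\mathcal D$ for the others. The true vector $\boldsymbol\beta^*$ lists the coefficients of $g(u)-f'(u)u_x$. The ten-term dictionary is the case $d=P=2$.

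We identify an array on the grid with the function that is constant on each cell $[X_i,X_{i+1})\times[t_n,t_{n+1})$. Norms and inner products of functions are taken over $\Omega$ unless otherwise indicated. Constants $C$ do not depend on the sample size.

### 2.1 ℓ₁-regularized Pseudo Least Squares Model

Given an estimate $\widehat Y$ of $u_t$ and estimated features $\widehat F_\alpha$, let $\widehat{\boldsymbol\beta}$ be any minimizer of

$$\tfrac12\|\widehat Y-\widehat{\mathbf F}\boldsymbol\beta\|_2^2+\sum_\alpha\lambda_\alpha|\beta_\alpha|,\qquad\lambda_\alpha\ge0. \tag{2}$$

Up to a constant factor in $\lambda$, the model of [1] has $\lambda_\alpha=\lambda$. Normalizing the columns, as in [2], gives $\lambda_\alpha=\lambda\|\widehat F_\alpha\|_2$. With $h$ the spatial bandwidth, we call the penalty *negligible* if

$$\bar\lambda:=\max_\alpha h^{w(\alpha)}\lambda_\alpha\to0\quad\text{in probability}.$$

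By Lemma A.1, both choices are negligible whenever $\lambda\to0$. Ordinary least squares is included.

### 2.2 Kernel Estimators for Derivatives

Throughout, a *kernel* is an even function $K\in W^{P-1,\infty}(\mathbb R)$ with $\int K=1$, such that $K^{(P-1)}$ has bounded variation and $|K^{(p)}(\xi)|\le C(1+|\xi|)^{-2}$ for $p<P$. Put $K_h=h^{-1}K(\cdot/h)$. For even $P$ we single out

$$\mathcal C_P(\xi)=c_P\cos^{P-1}\xi\ \mathbf 1\{|\xi|\le\pi/2\},$$

where $c_P$ normalizes the integral. The *cosine kernel* is $\mathcal C_2$, with $c_2=1/2$.

Extend the data evenly across $t=0$ and $t=T$. Let $\varphi$ be a smooth, compactly supported probability density on $\mathbb R^2$, and put $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$. Set

$$\widehat u=K_h*_x(\varphi_\delta*U). \tag{3}$$

We obtain $\widehat Y=\partial_t\widehat u$ and the features by differentiating (3) at the grid points. The narrow mollifier $\varphi_\delta$ removes the noise, and $K_h$ sets the profile of the shocks. We assume

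$$h\to0,\qquad \varepsilon:=\frac\delta h+\frac{\Delta\sqrt{\ln MN}}{\delta^2}=o(h),\qquad\text{where }\Delta=\frac1M+\frac1N. \tag{4}$$

For example, the choices $M\asymp N^{8/7}$ and $h=N^{-1/7}$ of [1] satisfy (4) with $\delta=N^{-1/3}$.

## 3 Recovery Theory for ℓ₁-PsL across Shocks

The proofs follow one plan. After rescaling, the normal equations converge to a block triangular system. The coefficients of the terms containing derivatives are determined by a least squares problem that involves only the shocks. The kernels $\mathcal C_P$ solve this problem with zero residual. Conversely, when $d=P=2$, the entropy condition forces a zero residual whenever the identified flux is correct. This gives a differential equation for the kernel.

### 3.1 Model Assumptions and Implications on the Shocks

At each point $(y,t)$ write $u(y\pm,t)=m\pm a$. The *shock measure* $\nu$ is defined by

$$\int\phi\,d\nu=\int_0^T\sum_{y:\,a(y,t)\ne0}\phi\big(m(y,t),a(y,t)\big)\,dt .$$

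It records how long each pair of states is observed, and $\int|a|\,d\nu<\infty$. The Rankine–Hugoniot speed

$$s(m,a)=\frac{f(m+a)-f(m-a)}{2a}$$

is a polynomial of degree less than $d$. It is even in $a$, and $s(m,0)=f'(m)$.

**Variation condition — The observed speeds determine the flux.**

$$\text{No nonzero polynomial in }(m,a)\text{ of degree}<d\text{ that is even in }a\text{ vanishes }\nu\text{-a.e.} \tag{S1}$$

For Burgers' equation $s=m$, so (S1) says that shocks occur and do not all travel at one fixed speed. One accelerating shock suffices.

The next two conditions are used only when $d=2$.

**Non-collinearity condition — Speed and strength vary separately.**

$$\text{No nonzero affine function of }(m,a)\text{ vanishes }\nu\text{-a.e.} \tag{S2}$$

For $d=2$, this implies (S1).

**Entropy condition — All shocks are compressive.**

$$f'(u)=f_1+f_2u\ \text{ with }\ f_2\,a<0\quad\nu\text{-a.e.} \tag{S3}$$

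Every entropy solution of Burgers' equation satisfies (S3).

### 3.2 The Main Result: Characterization of the Consistent Kernel

**Theorem 3.1.** *Let $d=P=2$, and let $u$ be any solution of (1) satisfying (S2) and (S3). Let $K$ be a kernel for which $K^2$ and $(K')^2$ are linearly independent, and let the penalty be negligible. Then $\widehat{\boldsymbol\beta}$ converges in probability to a vector $\boldsymbol\beta^K$ that depends only on $u$ and $K$. Moreover:*

1. *If $K\ge0$, then $\boldsymbol\beta^K=\boldsymbol\beta^*$ if and only if $K$ is a dilate of the cosine kernel.*
2. *If $\xi^2K$ is integrable and $\int\xi^2K=0$, then $\boldsymbol\beta^K\ne\boldsymbol\beta^*$.*

*Proof.* See Appendix A. □

The independence hypothesis holds for the Gaussian. It also holds for every kernel that vanishes somewhere, since $|K'|=c|K|$ would then force $K\equiv0$ by Gronwall's inequality. So the usual kernels fail on every solution satisfying (S2) and (S3), even without noise. The proof shows that the coefficient of $u_x$ or of $uu_x$ is always among those that are wrong.

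The positive direction rests on the following closure property, which needs none of (S1)–(S3).

**Proposition 3.1.** *Let $P$ be even and $K=\mathcal C_P$. Put $\bar u=K_h*_xu$ and $V=(\bar u,h\bar u_x,\dots,h^P\partial_x^P\bar u)$. There is a polynomial $A$ of degree less than $d$, depending only on $f$ and $P$, such that $A(v_0,0,\dots,0)=f'(v_0)$ and*

$$\eta(h):=\|\bar u_t+A(V)\bar u_x-g(\bar u)\|_1\longrightarrow0$$

*for every solution of (1). If, uniformly in $t$, the jumps are separated and $u(\cdot,t)$ is Lipschitz between them, then $\eta(h)=O(h)$.*

*Proof.* See Appendix A.4. □

For Burgers' equation and the cosine kernel, the proposition reads

$$\bar u_t+\bar u\bar u_x+h^2\bar u_x\bar u_{xx}\longrightarrow0\quad\text{in }L^1(\Omega). \tag{5}$$

The last term belongs to the dictionary, and its coefficient vanishes in the limit. Relation (5) differs from the Taylor expansion used in [12, 13], which would give that term the coefficient $h^2\int\xi^2K=(\pi^2/4-2)h^2$.

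### 3.3 ℓ∞ Error Bound and Signed Support Recovery

**Theorem 3.2.** *Let $d\ge2$, let $P$ be even and $K=\mathcal C_P$, and assume (S1).*

1. *If $P=2$, then with probability tending to one,*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\big(\eta(h)+h+\bar\lambda\big).$$
2. *For any even $P$, take $\lambda_\alpha=\lambda h^{-w(\alpha)}$ with $\lambda>0$ fixed. Then, with $C$ independent of $\lambda$,*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\lambda+o_{\mathbb P}(1).$$

*Proof.* See Appendix A.5. □

The penalty in part 2 is the plain ℓ₁ penalty when length is measured in bandwidths. A diagonal argument gives consistency when $\lambda\to0$ slowly enough. Whenever $\widehat{\boldsymbol\beta}$ is consistent, thresholding it at a fixed positive level below the smallest nonzero $|\beta^*_\alpha|$ recovers the signed support with probability tending to one.

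The theorem assumes no mutual incoherence. Without normalization of the columns, that condition in fact fails for Burgers' equation as soon as $\nu\neq0$ (Remark B.1). With normalization and a symmetry it holds automatically for the two terms in (5), and the Lasso selects exactly these.

**Theorem 3.3.** *Let $u$ solve Burgers' equation, and take $d=P=2$ and $K=\mathcal C_2$. Assume (S1) and that $\nu$ is invariant under $m\mapsto-m$, as it is when $u$ is odd in $x$. Take $\lambda_\alpha=\lambda\|\widehat Y\|_2\|\widehat F_\alpha\|_2$. For every sufficiently small fixed $\lambda>0$, with probability tending to one, the minimizer of (2) is unique and the identified equation is*

$$u_t=-(1+O(\lambda))\,uu_x-(1+O(\lambda))\,h^2u_xu_{xx},$$

*with the other eight coefficients exactly zero. The incoherence norm of this support, for the normalized columns, has a limit of at most $8/(3\pi)<1$.*

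*Proof.* See Appendix B. □

Where $u_x<0$, the second term is the viscosity of von Neumann and Richtmyer.

## 4 Recoverability Theory and Burgers' Equation

We now examine the size of the error, first for other kernels and then for local polynomial estimators. Define the profile of a kernel and the jet of a smoothed jump by

$$\Phi(\xi)=2\int_0^\xi K,\qquad \mathbf v(m,a,\xi)=\big(m+a\Phi,\ a\Phi',\dots,\ a\Phi^{(P)}\big).$$

Let $\mathcal H=L^2(\nu\otimes d\xi)$.

### 4.1 Attenuation of the Nonlinear Term

**Proposition 4.1.** *In Theorem 3.1, let $u$ solve Burgers' equation and let $\nu$ be invariant under $m\mapsto-m$. Then the limiting coefficient of $uu_x$ is $-I_1/(I_1+I_2)$, where*

$$I_1=\|ma\Phi'\|_{\mathcal H}^2,\qquad I_2=\operatorname{dist}_{\mathcal H}^2\big(a^2\Phi\Phi',\ \operatorname{span}\{a\Phi'',a^2\Phi'\Phi''\}\big).$$

*For $K\ge0$, we have $I_2>0$ unless $K$ is a dilate of the cosine kernel.*

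*Proof.* See Appendix C.1. □

**Example 4.1.** For $0<c<1/(4+4T)$, put $X(t)=\frac14+c(1+t)$ and

$$u(x,t)=\begin{cases}x/(1+t),&-X(t)\le x<X(t),\\ (x-\frac12)/(1+t),&X(t)\le x<1-X(t).\end{cases}$$

This odd entropy solution has two shocks, with $m=\pm c$ and $a=-1/(4+4t)$, so (S2) holds. Here $I_1$ is proportional to $c^2$, while $I_2$ does not depend on $c$. Whenever $I_2>0$, the limiting coefficient of $uu_x$ therefore tends to $0$ with $c$. For the cosine kernel it equals $-1$ for every $c$.

Adding higher derivatives to the dictionary does not repair the usual kernels.

**Proposition 4.2.** *Let $d=2$ and $P\ge2$, and let the kernel be Gaussian or piecewise polynomial. In Example 4.1, with the penalty of Theorem 3.2(2), we have $|\widehat\beta_{uu_x}|\le Cc+o_{\mathbb P}(1)$, where $C$ is independent of $c$ and $\lambda$.*

*Proof.* See Appendix C.2. □

### 4.2 The Sine Wave after Breaking

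The estimators of [1, 2] differ from (3). They estimate $\partial_x^pu$ by a local polynomial of degree $p+\ell$ in $x$ with bandwidth $h$, and $u_t$ by one of degree $1+\ell$ in $t$ with bandwidth $h_t$. The weights are Epanechnikov, and we apply the spatial fits periodically. For $P=2$, the tuning of [1] is $\ell=3$, $M\asymp N^{8/7}$, $h\asymp M^{-1/8}$. That of [2] is $\ell=1$, $M\asymp N^{9/7}$, $h\asymp M^{-1/7}$. Both take $h_t\asymp N^{-1/7}$.

**Theorem 4.1.** *Let $u$ be the entropy solution of Burgers' equation with $u(x,0)=\sin2\pi x$. Let $T>1/(2\pi)$ and $d=P=2$.*

1. *With either local polynomial estimator and any penalty, the coefficient of every term containing a derivative tends to zero in probability. If the penalty is negligible, the identified equation converges in probability to*
$$u_t=-\gamma u,\qquad\gamma=\frac{2\int|a|^3\,d\nu}{3\int_\Omega u^2}>0.$$
2. *With the estimator (3), $K=\mathcal C_2$ and $\max_\alpha\lambda_\alpha\to0$, the identified equation converges in probability to $u_t=-uu_x$.*

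*Proof.* See Appendix C.3. □

The local polynomial estimator thus loses the nonlinear term entirely and attributes the energy dissipated at the shock to linear friction. The shock here is stationary, so (S1) fails, and part 2 shows that (S1) is not necessary for consistency.

## 5 Conclusion

Strong-form identification can be consistent across shocks, but this depends on the shape of the kernel. For the ten-term dictionary, the cosine is the only nonnegative kernel in the class of Theorem 3.1 that succeeds. Its odd powers serve for dictionaries of higher order.

The results have limits. The characterization concerns estimators of the form (3) with $d=P=2$, and we have not classified the consistent kernels for $P>2$. The local polynomial estimators were analyzed only on the sine wave. The bounds are asymptotic, and we claim no advantage in rate over weak-form methods where those apply. Systems and several space dimensions remain open.

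## A Proof of Theorems 3.1 and 3.2

Write $V_p=h^p\partial_x^p(K_h*u)$ and $\widehat V_p=h^p\partial_x^p\widehat u$, the latter sampled on the grid. Then $\widehat F_\alpha=h^{-w(\alpha)}\widehat V^\alpha$. Let $Du$ be the periodic measure $\partial_xu(\cdot,t)$, and let $D^cu$ be its non-atomic part. Vol'pert's chain rule ([15]; [16, Theorem 3.96]) states that $\partial_xf(u)=s(m,a)\,Du$ as measures. With $\psi_p=\Phi^{(p)}$, we therefore have

$$V_p(x,t)=\frac12\int_{\mathbb R}\psi_p\Big(\frac{x-y}h\Big)\,dDu(y),\qquad p\ge1, \tag{6}$$

$$Y:=\partial_t(K_h*u)=-K_h*(s\,Du)+K_h*g(u). \tag{7}$$

In particular $V$ and $hY$ are bounded, $\|Y\|_1\le C$, and $\|V_p\|_1\le Ch$ for $p\ge1$.

### A.1 Bounding the Noise and the Discretization

**Lemma A.1.** *With probability tending to one, for $0\le p\le P$,*

$$\|\widehat V_p\|_\infty+h\|\widehat Y\|_\infty\le C,\qquad h^{-1}\|\widehat V_p-V_p\|_1+\|\widehat Y-Y\|_1\le C\varepsilon .$$

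*Proof.* Write $U=u+E+\zeta$, where $E$ is the error of sampling on the grid, and reflect all three terms in time. By (1), $\sup_t\|E(\cdot,t)\|_{L^1(\mathbb T)}\le C\Delta$. Hence $|\partial_t^j\varphi_\delta*E|\le C\Delta\delta^{-1-j}$ for $j=0,1$. By Cauchy–Schwarz on each cell, $\partial_t^j\varphi_\delta*\zeta$ has standard deviation at most

$$C(MN)^{-1/2}\|\partial_t^j\varphi_\delta\|_{L^2(\mathbb R^2)}\le C\Delta\delta^{-1-j}$$

at every point. The measures $h^p\partial_x^pK_h$ have bounded mass, so convolution with them preserves both bounds up to a constant. A Gaussian union bound over the grid shows that $E+\zeta$ contributes at most $C\varepsilon\delta$ to $\widehat V_p$ and at most $C\varepsilon$ to $\widehat Y$.

It remains to mollify and sample $V_p$ and $Y$. Suppose a function has spatial variation at most $\Lambda$ and is $\Lambda$-Lipschitz in time into $L^1(\mathbb T)$. Mollification preserves these properties, and mollifying and sampling change the function by at most $C\Lambda(\delta+\Delta)$ in $L^1(\Omega)$. We may take $\Lambda=C$ for $V_p$, and $\Lambda=C/h$ for $Y=-(K_h)'*f(u)+K_h*g(u)$.

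The reflection changes the sign of $Y$. This matters only within $O(\delta)$ of the endpoints, and costs $O(\delta)$ because $Y(\cdot,t)$ is bounded in $L^1(\mathbb T)$. Since eventually $\Delta\le\delta\le h$, the lemma follows. □

From now on we argue deterministically along an arbitrary sequence of outcomes satisfying these bounds. The resulting limits hold in probability.

### A.2 Concentration on the Shocks

For a polynomial $\Psi$ on $\mathbb R^{P+1}$, write $\Psi_0(z)=\Psi(z,0,\dots,0)$.

**Lemma A.2.** *For $p\ge1$,*

$$\frac1h\int_\Omega\Psi(\widehat V)\widehat V_p\longrightarrow\iint\Psi(\mathbf v)\,a\psi_p\,d\xi\,d\nu+\mathbf 1\{p=1\}\int_0^T\!\!\int_{\mathbb T}\Psi_0(u)\,dD^cu\,dt. \tag{8}$$

*Also $\int_\Omega\Psi(\widehat V)\to\int_\Omega\Psi_0(u)$, and $\int_\Omega\Psi(\widehat V)\widehat Y$ converges. If $\Psi_0=0$, the last limit is $-\langle\Psi(\mathbf v),sa\Phi'\rangle_{\mathcal H}$.*

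*Proof.* By Lemma A.1 we may remove the hats. We claim that for every $y$, $t$ and $\xi$,

$$V(y+h\xi,t)\longrightarrow\mathbf v\big(m(y,t),a(y,t),\xi\big). \tag{9}$$

For $V_0$ this holds because $u(y+hz,t)\to m+a\operatorname{sgn}z$ boundedly for $z\ne0$. For $p\ge1$, the atom of $Du$ at $y$ has mass $2a$ and contributes exactly $a\psi_p(\xi)$ to (6). At $z\ne y$, the integrand $\psi_p(\xi+(y-z)/h)$ tends to zero and is bounded by $C_\xi(1+|y-z|)^{-2}$. Dominated convergence proves (9).

By (6) and Fubini's theorem,

$$\frac1h\int_{\mathbb T}\Psi(V)V_p\,dx=\frac12\int_{\mathbb T}\int_{\mathbb R}\psi_p(\xi)\,\Psi\big(V(y+h\xi,t)\big)\,d\xi\,dDu(y).$$

Integrate in $t$, and apply (9) and dominated convergence. The atoms give the first term of (8). The non-atomic part gives the second, since $\int\psi_1=2$ and $\int\psi_p=0$ for $p\ge2$.

The same computation with $s\,Du$ in place of $Du$ treats the first term of (7). The remaining assertions follow from the bounded $L^1$ convergences $V\to(u,0,\dots,0)$ and $K_h*g(u)\to g(u)$. □

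### A.3 The Limiting Normal Equations

Put $\theta_\alpha=h^{1-w(\alpha)}\beta_\alpha$ on $\mathcal D$ and $\theta_\alpha=\beta_\alpha$ on $\mathcal Z$. With $\Theta_{\mathcal D}(v)=\sum_{\mathcal D}\theta_\alpha v^\alpha$ and $\Theta_{\mathcal Z}(v)=\sum_{\mathcal Z}\theta_\alpha v^\alpha$, we have

$$\widehat{\mathbf F}\boldsymbol\beta=h^{-1}\Theta_{\mathcal D}(\widehat V)+\Theta_{\mathcal Z}(\widehat V).$$

Note that $\beta_\alpha=\theta_\alpha$ if $w(\alpha)\le1$, and $|\beta_\alpha|\le h|\theta_\alpha|$ otherwise.

The KKT conditions for (2) give $|\langle\widehat V^\alpha,\widehat Y-\widehat{\mathbf F}\widehat{\boldsymbol\beta}\rangle|\le\bar\lambda$ for every $\alpha$. We write this as

$$\|\mathbf G_h\widehat{\boldsymbol\theta}-\mathbf y_h\|_\infty\le\bar\lambda,\qquad(\mathbf y_h)_\alpha=\langle\widehat V^\alpha,\widehat Y\rangle. \tag{10}$$

By Lemma A.2, $\mathbf y_h$ converges and, with $\mathcal D$ ordered before $\mathcal Z$,

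$$\mathbf G_h\to\begin{bmatrix}\boldsymbol\Gamma&\mathbf 0\\ \mathbf B&\mathbf H\end{bmatrix},\qquad\Gamma_{\alpha\alpha'}=\langle\mathbf v^\alpha,\mathbf v^{\alpha'}\rangle_{\mathcal H},\qquad H_{jk}=\int_\Omega u^{j+k}. \tag{11}$$

The entries of $\mathbf B$ are given by (8).

Under (S1), $\mathbf H$ is positive definite. Indeed, suppose $q(u)=0$ a.e. with $\deg q\le d$. Then $(q(m+a)-q(m-a))/(2a)$ vanishes $\nu$-a.e., and hence identically. So $q$ is constant, and therefore zero.

### A.4 Proof of Proposition 3.1

On $|\xi|<\pi/2$, the profile of $\mathcal C_P$ is a linear combination of $\sin\xi,\sin3\xi,\dots,\sin(P-1)\xi$ in which $\sin\xi$ has a nonzero coefficient. Put

$$L(z)=\prod_{j=1}^{P/2}\Big(1+\frac{z^2}{(2j-1)^2}\Big),\qquad L_1(z)=\frac{L(z)}{1+z^2}.$$

Then $L(\partial)\Phi=0$ and $L_1(\partial)\Phi=b\sin\xi$ on this interval, with $b\ne0$. For $q(z)=\sum q_pz^p$, write $q[v]=\sum q_pv_p$. For $|\xi|<\pi/2$ we get

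$$L[\mathbf v]=m,\qquad(zL_1)[\mathbf v]=ab\cos\xi,\qquad(z^2L_1)[\mathbf v]=-ab\sin\xi .$$

So both $m$ and $a^2$ can be read off from the jet at any point of the layer. Write $s(m,a)=\tilde s(m,a^2)$ and define

$$A(v)=\tilde s\Big(L[v],\ b^{-2}\big((zL_1)[v]^2+(z^2L_1)[v]^2\big)\Big).$$

This polynomial has degree less than $d$. It satisfies $A(\mathbf v(m,a,\xi))=s(m,a)$ for all $m$, $a$ and $|\xi|<\pi/2$. Taking $a=0$ gives $A_0=f'$. For Burgers' equation with $P=2$, we have $A=v_0+v_2$.

Let $R_h=\bar u_t+A(V)\bar u_x-g(\bar u)$. By (7) and Fubini's theorem,

$$\|R_h\|_1\le\int_0^T\!\!\int_{\mathbb T}\!\int K(\xi)\,\big|A(V(y+h\xi,t))-s(y,t)\big|\,d\xi\,d|Du|(y)\,dt+\|K_h*g(u)-g(\bar u)\|_1 .$$

The last term is $O(h)$ by bounded variation. The integral tends to zero by (9) and dominated convergence.

Under the additional hypothesis, the error in (9) is $O(h)$ when $y$ is a jump or lies farther than $\pi h$ from all jumps. The remaining points carry $|Du|$-mass $O(h)$. Hence $\eta(h)=O(h)$. □

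Let $\boldsymbol\theta^\circ$ be the coefficient vector of $\Theta^\circ_{\mathcal D}=-A(v)v_1$ and $\Theta^\circ_{\mathcal Z}=g(v_0)$, and let $\boldsymbol\beta^\circ$ correspond to it. Its entries of weight at most one equal those of $\boldsymbol\beta^*$. By Lemma A.1, the error $\tau=\widehat Y-\widehat{\mathbf F}\boldsymbol\beta^\circ$ satisfies

$$\|\tau-R_h\|_1\le C\varepsilon,\qquad\|\tau\|_\infty+\|R_h\|_\infty\le C/h,\qquad h\|\tau\|_2^2\le C\|\tau\|_1\to0. \tag{12}$$

### A.5 Proof of Theorem 3.2

**Lemma A.3.** *Let $K=\mathcal C_P$ and assume (S1). Every $\mathbf n\in\ker\boldsymbol\Gamma$ has zero entries of weight one and satisfies $\mathbf B\mathbf n=0$. If $P=2$, then $\boldsymbol\Gamma$ is invertible.*

*Proof.* Let $Q(v)=\sum_{\mathcal D}n_\alpha v^\alpha$, so that $Q(\mathbf v)=0$ in $\mathcal H$. For $|\xi|<\pi/2$, expand $Q(\mathbf v)=\sum_kq_k(m,a)e^{ik\xi}$. Each $q_k$ has degree at most $d$, is divisible by $a$, and vanishes $\nu$-a.e.

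Since $\Phi$ contains only odd harmonics, $q_k$ has the parity of $k$ as a function of $a$. Divide $q_k$ by $a$ or by $a^2$, according to this parity, and apply (S1) to the real and imaginary parts. This gives $q_k\equiv0$. So $Q(\mathbf v)=0$ for all $m$, $a$ and $|\xi|<\pi/2$.

If $P=2$, the jets $(m+a\sin\xi,\,a\cos\xi,\,-a\sin\xi)$ cover an open subset of $\mathbb R^3$, so $Q=0$.

For general $P$, differentiate in $a$ at $a=0$ to get $\sum_{p\ge1}(\partial_pQ)_0(m)\psi_p(\xi)=0$. Integrating in $\xi$ gives $(\partial_1Q)_0=0$, which is the first assertion. Now write $Q=\sum_{p\ge1}Q_pv_p$, and apply (8) with $\Psi=v_0^kQ_p$. The shock terms sum to $\iint\mathbf v_0^kQ(\mathbf v)\,d\xi\,d\nu=0$. The other term vanishes because $(Q_1)_0=(\partial_1Q)_0=0$. Hence $\mathbf B\mathbf n=0$. □

Put $\mathbf e=\widehat{\boldsymbol\theta}-\boldsymbol\theta^\circ$. By (10) and (12),

$$\|\mathbf G_h\mathbf e\|_\infty\le\bar\lambda+C\|\tau\|_1\le\bar\lambda+C(\eta(h)+\varepsilon). \tag{13}$$

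If $P=2$, the limit in (11) is invertible, so $\|\mathbf e\|_\infty$ is bounded by a multiple of the right side. Part 1 follows.

For part 2 we have $\bar\lambda=\lambda$. Comparing the objective at $\widehat{\boldsymbol\beta}$ and at $\boldsymbol\beta^\circ$ gives

$$\lambda\|\widehat{\boldsymbol\theta}_{\mathcal D}\|_1\le\tfrac h2\|\tau\|_2^2+\lambda\|\boldsymbol\theta^\circ_{\mathcal D}\|_1+h\lambda\|\boldsymbol\theta^\circ_{\mathcal Z}\|_1 .$$

So $\mathbf e_{\mathcal D}$ is bounded. The $\mathcal Z$ rows of (13) then show that $\mathbf e_{\mathcal Z}$ is bounded. Every limit point satisfies

$$\|\boldsymbol\Gamma\mathbf e_{\mathcal D}\|_\infty\le\lambda,\qquad\|\mathbf B\mathbf e_{\mathcal D}+\mathbf H\mathbf e_{\mathcal Z}\|_\infty\le\lambda .$$

The first inequality places $\mathbf e_{\mathcal D}$ within $C\lambda$ of $\ker\boldsymbol\Gamma$. By Lemma A.3, its entries of weight one and the vector $\mathbf B\mathbf e_{\mathcal D}$ are $O(\lambda)$. The second inequality then gives $\mathbf e_{\mathcal Z}=O(\lambda)$. The entries of $\widehat{\boldsymbol\beta}$ of weight at least two are $O(h)$. □

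### A.6 Final Step of the Proof of Theorem 3.1

Let $\theta_p$ denote the rescaled coefficient of $\partial_x^pu$, and $\theta_{pq}$ that of $\partial_x^pu\,\partial_x^qu$. Then

$$\Theta_{\mathcal D}(\mathbf v)=a\,[\theta_1\Phi'+\theta_2\Phi'']+ma\,[\theta_{01}\Phi'+\theta_{02}\Phi'']+a^2\,[\theta_{01}\Phi\Phi'+\theta_{12}\Phi'\Phi''+W], \tag{14}$$

where $W=\theta_{02}\Phi\Phi''+\theta_{11}(\Phi')^2+\theta_{22}(\Phi'')^2$. The functions $\Phi'$ and $W$ are even, while $\Phi$ and $\Phi''$ are odd.

*Convergence.* If (14) vanishes in $\mathcal H$, then (S2) makes each bracket vanish. Parity and the independence of $K^2$ and $(K')^2$ then force $\boldsymbol\theta_{\mathcal D}=0$. So $\boldsymbol\Gamma$ is invertible. By (10) and (11), $\widehat{\boldsymbol\theta}$ has a limit $\boldsymbol\theta$, and hence $\widehat{\boldsymbol\beta}$ has a limit $\boldsymbol\beta^K$. The $\mathcal D$ rows of the limiting system say that

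$$\rho:=\Theta_{\mathcal D}(\mathbf v)+sa\Phi'\quad\text{is orthogonal in }\mathcal H\text{ to }\mathbf v^\alpha\text{ for all }\alpha\in\mathcal D. \tag{15}$$

*Sufficiency.* Dilating the kernel amounts to rescaling $h$. So Theorem 3.2(1) gives $\boldsymbol\beta^K=\boldsymbol\beta^*$ for every dilate of $\mathcal C_2$.

*Necessity.* Suppose that $\theta_1=-f_1$ and $\theta_{01}=-f_2$, as is the case if $\boldsymbol\beta^K=\boldsymbol\beta^*$. Since $s=f_1+f_2m$,

$$\rho=a(\theta_2+\theta_{02}m)\Phi''+a^2\,[-f_2\Phi\Phi'+\theta_{12}\Phi'\Phi''+W].$$

By parity, $\int\rho\,\Phi'\,d\xi=\kappa a^2$ with $\kappa=\int W\Phi'\,d\xi$. Orthogonality to $a\Phi'$ gives $\kappa\int a^3\,d\nu=0$. By (S3), $a$ has one sign, so $\kappa=0$. Using (15) again,

$$\|\rho\|_{\mathcal H}^2=\langle\rho,sa\Phi'\rangle_{\mathcal H}=\kappa\int sa^3\,d\nu=0 .$$

By (S2), the bracket multiplying $a^2$ vanishes. Its odd part gives $f_2\Phi\Phi'=\theta_{12}\Phi'\Phi''$ a.e. Integrating, and using $\Phi\to1$ and $\Phi'\to0$ at $+\infty$, we obtain

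$$\Phi^2+c_0(\Phi')^2=1,\qquad c_0=-\theta_{12}/f_2. \tag{16}$$

Since $\Phi(0)=0$, we have $c_0>0$, and so $|\Phi|\le1$.

If $K\ge0$, then (16) gives $\Phi=\sin(\xi/\sqrt{c_0})$ until $\Phi$ reaches $\pm1$. By monotonicity it is constant beyond those points. Thus $K$ is a dilate of $\mathcal C_2$, which proves part 1.

For a kernel of any sign with $\xi^2K$ integrable, $|\Phi|\le1$ gives $\int\xi^2K=2\int_0^\infty\xi(1-\Phi)\,d\xi>0$. This proves part 2. □

## B Proof of Theorem 3.3

Let $\mathbf X$ have columns $\widehat F_\alpha/\|\widehat F_\alpha\|_2$. Put $y=\widehat Y/\|\widehat Y\|_2$ and $b_\alpha=\beta_\alpha\|\widehat F_\alpha\|_2/\|\widehat Y\|_2$. Problem (2) becomes the minimization of $\frac12\|y-\mathbf X\mathbf b\|_2^2+\lambda\|\mathbf b\|_1$.

By Lemma A.2, $\mathbf X^T\mathbf X$ converges to the block diagonal matrix formed from $\boldsymbol\Gamma$ and $\mathbf H$, rescaled to unit diagonal. The off-diagonal blocks are $O(\sqrt h)$. The limit is positive definite, so the minimizer is eventually unique.

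Let $\mathcal S=\{uu_x,u_xu_{xx}\}$. By (12), $h\|\widehat Y\|_2^2\to\|ma\Phi'\|^2_{\mathcal H}>0$. Hence $y=\mathbf X_{\mathcal S}\mathbf b^\circ+r$, where $\|r\|_2\to0$ and both entries of $\mathbf b^\circ$ have finite negative limits.

In $\mathcal H$, the two columns of $\mathcal S$ span the same plane as $ma\cos\xi$ and $a^2\sin\xi\cos\xi$, on $|\xi|<\pi/2$. The columns of $u_x$, $uu_{xx}$, $u_x^2$ and $u_{xx}^2$ are

$$a\cos\xi,\qquad-ma\sin\xi-a^2\sin^2\xi,\qquad a^2\cos^2\xi,\qquad a^2\sin^2\xi .$$

Each is orthogonal to that plane, by parity in $m$ or in $\xi$. The column $-a\sin\xi$ of $u_{xx}$ projects onto a multiple of the column of $u_xu_{xx}$. Therefore

$$\|\mathbf X_{\mathcal S^c}^T\mathbf X_{\mathcal S}(\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S})^{-1}\|_\infty\to\frac{|\int a^3d\nu|}{(\int a^2d\nu\int a^4d\nu)^{1/2}}\cdot\frac{2/3}{\sqrt{(\pi/2)(\pi/8)}}\le\frac8{3\pi}.$$

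We finish with the primal-dual witness construction [17]. Set $\mathbf b_{\mathcal S^c}=0$ and

$$\mathbf b_{\mathcal S}=\mathbf b^\circ+(\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S})^{-1}(\mathbf X_{\mathcal S}^Tr+\lambda\mathbf 1)=\mathbf b^\circ+O(\lambda)+o(1).$$

For small $\lambda$ both entries are negative, and $\mathbf X_{\mathcal S}^T(y-\mathbf X\mathbf b)=-\lambda\mathbf 1$. Moreover,

$$\|\mathbf X_{\mathcal S^c}^T(y-\mathbf X\mathbf b)\|_\infty\le\|r\|_2+\lambda\Big(\frac8{3\pi}+o(1)\Big)<\lambda$$

eventually. So $\mathbf b$ is the minimizer. Finally $\widehat\beta_\alpha/\beta^\circ_\alpha=b_\alpha/b^\circ_\alpha$ on $\mathcal S$, and $\boldsymbol\beta^\circ_{\mathcal S}=(-1,-h^2)$. □

**Remark B.1.** For any kernel, (8) gives $\|\widehat F_{uu_x}\|_2^2=O(1/h)$ and

$$h^3\langle\widehat F_{u_xu_{xx}},\widehat F_{uu_x}\rangle\to-\frac13\int a^4\,d\nu\int(\Phi')^4\,d\xi .$$

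If $\nu\ne0$, the unnormalized incoherence norm of the support $\{uu_x\}$ therefore grows at least like $h^{-2}$.

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

By (15), $\boldsymbol\theta_{\mathcal D}$ minimizes $\|\Theta_{\mathcal D}(\mathbf v)+ma\Phi'\|_{\mathcal H}^2$. Splitting (14) by parity in $m$ and in $\xi$ writes this quantity as

$$(1+\theta_{01})^2I_1+\theta_{02}^2\|ma\Phi''\|_{\mathcal H}^2+\|\theta_1a\Phi'+a^2W\|_{\mathcal H}^2+\|\theta_{01}a^2\Phi\Phi'+\theta_2a\Phi''+\theta_{12}a^2\Phi'\Phi''\|_{\mathcal H}^2 .$$

Minimizing over all coefficients except $\theta_{01}$ leaves $(1+\theta_{01})^2I_1+\theta_{01}^2I_2$, which gives the formula. If $I_2=0$, then (S2) makes $\Phi\Phi'$ a multiple of $\Phi'\Phi''$. This gives (16), and we conclude as in Appendix A.6. □

### C.2 Proof of Proposition 4.2

Since $h\|\widehat Y\|_2^2\le C$, comparison with $\boldsymbol\beta=0$ bounds $\widehat{\boldsymbol\theta}_{\mathcal D}$. Then (10) bounds $\widehat{\boldsymbol\theta}_{\mathcal Z}$. The KKT conditions give $\|\widehat{\mathbf F}\widehat{\boldsymbol\beta}\|_2^2\le\langle\widehat{\mathbf F}\widehat{\boldsymbol\beta},\widehat Y\rangle$. By Lemma A.2, every limit point therefore satisfies

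$$\|\Theta_{\mathcal D}(\mathbf v)\|_{\mathcal H}\le\|ma\Phi'\|_{\mathcal H}\le Cc .$$

The part of $\Theta_{\mathcal D}(\mathbf v)$ that is even in $m$ has the form $a\phi_1(\xi)+a^2(\theta_{01}\Phi\Phi'+\phi_2(\xi))$. Here $\phi_2$ lies in the span $\mathcal W$ of the functions $\Phi\Phi^{(p)}$ with $2\le p\le P$ and $\Phi^{(p)}\Phi^{(q)}$ with $1\le p,q\le P$. The functions $a$ and $a^2$ are independent in $L^2(\nu)$, and their Gram matrix does not depend on $c$. Hence

$$|\theta_{01}|\operatorname{dist}_{L^2(\mathbb R)}(\Phi\Phi',\mathcal W)\le Cc .$$

It remains to show that $\Phi\Phi'\notin\mathcal W$. If $K$ is piecewise polynomial, choose an interval on which $\Phi$ has degree $k\ge1$. There $\Phi\Phi'$ has degree $2k-1$, while the elements of $\mathcal W$ have degree at most $2k-2$.

For the standard Gaussian, a relation would give $\Phi q_1e^{-\xi^2/2}=q_2e^{-\xi^2}$ with polynomials $q_1,q_2$, where $q_1e^{-\xi^2/2}=\Phi'-\sum_{p\ge2}b_p\Phi^{(p)}$. This last function has integral $2$, so $q_1\ne0$. Letting $\xi\to\infty$ gives a contradiction. □

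### C.3 Proof of Theorem 4.1

*The solution.* It is odd, and it is smooth off the line $x=1/2$. For $0<x<1/2$, the method of characteristics gives

$$u=\sin z,\qquad\pi-2\pi x=z-2\pi t\sin z,\qquad 0<z<\pi,\quad 2\pi t<z/\sin z .$$

Put $J=1-2\pi t\cos z$. For $z<\pi/2$ we have $J\ge1-z\cot z\ge z^2/3$, and otherwise $J\ge1$. So $J\ge\frac13\sin^2z$. Differentiating gives

$$u_x=-\frac{2\pi\cos z}J,\qquad u_{xx}=\frac{\sin z}{2\pi\cos^3z}\,u_x^3\quad(z\ne\pi/2). \tag{17}$$

We use three consequences.

- We have $\int_0^{1/2}(uu_x)^2dx=2\pi\int\sin^2z\cos^2z\,J^{-1}dz\le6\pi^2$. Since the shock is stationary, $u_t=-(u^2/2)_x$ belongs to $L^2(\Omega)$.
- At fixed $x$, $z$ increases with $t$. So $u(x,\cdot)$ has total variation at most $2$, and the same holds for the traces at $x=1/2$.
- The shock is present for $t>1/(2\pi)$. It has $m=0$, and $a$ is not constant.

*Part 1: the features.* The local moment matrices are Riemann sums of Lipschitz functions. So the weights defining $\widehat V_p=h^p\widehat{\partial_x^pu}$ equal $(Mh)^{-1}k_p((X_i-X_j)/h)+O((Mh)^{-2})$ on the window. Here $k_p$ is the equivalent kernel [18, Section 3.2.2]:

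$$k_p(z)=(1-z^2)_+\sum_{j\le p+\ell}\pi_j^{(p)}(0)\,\pi_j(-z),$$

where the $\pi_j$ are the orthonormal polynomials for the weight $(1-z^2)_+$.

Put $V_p=(k_p)_h*u$. By bounded variation and a Gaussian union bound, $\widehat V_p-V_p=O(\sqrt{\ln(MN)/(Mh)})=o(h)$ on the grid, with probability tending to one. Since also $\Delta=o(h)$, we get $\|\widehat V_p-V_p\|_1=o(h)$.

Formulas (6) and (9) hold with $\psi_p(\xi)=2\int_{-\infty}^\xi k_p-\mathbf 1\{p=0\}$ and $\mathbf v=(m+a\psi_0,a\psi_1,a\psi_2)$. The proof of Lemma A.2 therefore gives (11) for these estimators.

On $[-1,1]$, $\psi_p$ is a polynomial of degree exactly $p+\ell+2$, because the Gegenbauer polynomial $\pi_{p+\ell-1}$ has a nonzero coefficient of $z^p$. The functions $\psi_0$ and $\psi_2$ are odd, and $\psi_1$ is even. Also $\psi_1(0)\ne0$, since $k_1$ is proportional to $z(1-z^2)$ for $\ell=1$ and to $z(1-z^2)(5-9z^2)$ for $\ell=3$.

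Suppose $\Theta_{\mathcal D}(\mathbf v)=0$. Since $a$ is not constant, its terms in $a$ and in $a^2$ vanish separately. By parity, $\theta_1=\theta_2=0$ and

$$\theta_{01}\psi_0\psi_1+\theta_{12}\psi_1\psi_2=0,\qquad\theta_{02}\psi_0\psi_2+\theta_{11}\psi_1^2+\theta_{22}\psi_2^2=0 .$$

Comparing degrees gives $\theta_{01}=\theta_{12}=\theta_{22}=0$. Evaluating at $\xi=0$ gives $\theta_{11}=0$, and then $\theta_{02}=0$. So $\boldsymbol\Gamma$ is positive definite. So is $\mathbf H$, because $u$ takes a continuum of values. The Gram matrix of the functions $h^{-1/2}\widehat V^\alpha$ for $\alpha\in\mathcal D$ and $\widehat V^\alpha$ for $\alpha\in\mathcal Z$ tends to $\operatorname{diag}(\boldsymbol\Gamma,\mathbf H)$. Hence

$$\|\boldsymbol\theta_{\mathcal D}\|_2^2\le Ch\|\widehat{\mathbf F}\boldsymbol\beta\|_2^2\quad\text{for all }\boldsymbol\beta. \tag{18}$$

*Part 1: the response.* The temporal weights sum to zero and differentiate linear functions exactly. They are supported within distance $h_t$ and are $O(1/(Nh_t^2))$. This holds up to the endpoints, since the one-sided moment matrices are uniformly invertible.

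It follows that the noise contributes $o(1)$ uniformly, and that $\widehat Y\to u_t$ uniformly on $\{|x-\frac12|\ge\omega\}$ for each $\omega>0$. It also follows that $|\widehat Y|\le C/h_t$. The bound on the temporal variation gives $\int_0^T|\widehat Y(x,t)|\,dt\le C$ for every $x$. So the strip $|x-\frac12|<\omega$ contributes $O(\omega)$ to both $\|\widehat Y-u_t\|_1$ and $h_t\|\widehat Y\|_2^2$. Letting $\omega\to0$ and using $h\le Ch_t$, we obtain

$$\|\widehat Y-u_t\|_1\to0,\qquad h\|\widehat Y\|_2^2\to0 .$$

For any penalty, comparison with $\boldsymbol\beta=0$ gives $\|\widehat{\mathbf F}\widehat{\boldsymbol\beta}\|_2\le2\|\widehat Y\|_2$. By (18), $\widehat{\boldsymbol\theta}_{\mathcal D}\to0$.

If the penalty is negligible, the $\mathcal Z$ rows of (10) now give $\mathbf H\widehat{\boldsymbol\theta}_{\mathcal Z}\to(\int_\Omega u^ku_t)_{k=0,1,2}$. Since $u$ is odd, the limiting coefficients of $1$ and $u^2$ vanish, and that of $u$ is $\int_\Omega uu_t/\int_\Omega u^2$. Finally, $uu_t=-(u^3/3)_x$ off the shock, so $\int_\Omega uu_t=-\frac23\int|a|^3d\nu$.

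*Part 2.* We first show that $\|R_h\|_2\to0$. For the cosine kernel, $K+K''$ consists of masses $\frac12$ at $\pm\pi/2$. So $V_0+V_2$ is a.e. the average of $u$ at the endpoints of the window $\mathcal I=[x-\pi h/2,x+\pi h/2]$. Also $|\bar u_x|\le Ch^{-1}\operatorname{osc}_{\mathcal I}u$.

Let $\mu_+$ and $\mu_-$ be the supremum and infimum of $|u|$ on $\mathcal I$. For small $h$, $u$ changes sign at most once in $\mathcal I$.

- If it does not change sign, then $|V_0+V_2|\le\mu_+$ and $\operatorname{osc}_{\mathcal I}u=\mu_+-\mu_-$.
- If it does, then $|V_0+V_2|\le(\mu_+-\mu_-)/2$ and $\operatorname{osc}_{\mathcal I}u\le2\mu_+$.

In both cases the product is at most $\mu_+^2-\mu_-^2\le2\int_{\mathcal I}|u_t|\,dx$. Thus $R_h=K_h*u_t+(V_0+V_2)\bar u_x$ is dominated by a multiple of the spatial maximal function of $u_t$, which lies in $L^2(\Omega)$. Since $R_h\to0$ off the line $x=1/2$, we get $\|R_h\|_2\to0$.

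By (12) and (4), $\|\tau-R_h\|_2^2\le C\varepsilon/h\to0$. So the objective (2) at $\boldsymbol\beta^\circ$ tends to zero, and therefore $\|\widehat{\mathbf F}(\widehat{\boldsymbol\beta}-\boldsymbol\beta^\circ)\|_2\to0$.

By Lemma A.1 and (4), the estimated features converge in measure to the classical features of $u$. These are linearly independent. To see this, fix $z\in(\pi/2,\pi)$ and vary $t$, so that $u$ is constant and $u_x$ ranges over an interval. By (17), the groups

$$\{1,u,u^2\},\quad\{u_x,uu_x\},\quad\{u_x^2\},\quad\{u_{xx},uu_{xx}\},\quad\{u_xu_{xx}\},\quad\{u_{xx}^2\}$$

carry the distinct powers $0,1,2,3,4,6$ of $u_x$. Varying $z$ separates the members of each group.

By Fatou's lemma and compactness of the unit sphere, $\|\widehat{\mathbf F}\mathbf b\|_2\ge C^{-1}\|\mathbf b\|_2$ eventually holds for all $\mathbf b$. Hence $\widehat{\boldsymbol\beta}-\boldsymbol\beta^\circ\to0$. Since $\boldsymbol\beta^\circ\to\boldsymbol\beta^*$, the proof is complete. □
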